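# Flow-Level Stability Singles Out α-Fairness Among Concave Scale-Invariant Fairness Criteria

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network that maximizes an α-fair utility is stable whenever its links are underloaded, even with a vanishing utility gap and a bounded information delay. This paper proves a converse. We consider all objectives that depend only on the distribution of the per-flow rates and are continuous, concave, strictly increasing, scale-invariant, and strictly improved by equalizing transfers. Neither separability nor differentiability is assumed. For every such objective that is not α-fair, we construct a wireline network with Poisson arrivals, exponential file sizes, and all links underloaded, in which the number of flows tends to infinity almost surely. This happens under exact maximization, and under every policy with bounded delay and a sufficiently small relative gap. Within this class, stability alone therefore forces the objective to be a sum of α-fair utilities. For any other objective in the class, including Gini welfare and common fairness–efficiency tradeoffs, there is a network that can be stabilized only by underoptimizing it.**

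***Index Terms*—Fairness, flow-level stability, network utility maximization, separability, utility gap.**

## I. INTRODUCTION

Since [1], rate allocation has usually been modeled as the maximization of a sum of utilities, one per flow, most often from the α-fair family [2]. A central argument for this model is flow-level stability. When flows arrive at random and leave after transferring a file, α-fair allocation keeps their number under control whenever the traffic lies inside the rate region [3], [4].

This property is robust. It holds for other additive utilities [5], [6] and for dual algorithms that have no time to converge [7]. The associated fluid models are stable for general file sizes [8], [9]. Lan, Lin, Chiang, and Lee [10] showed that a vanishing relative utility gap and a bounded information delay do no harm. They also proposed spending a gap on other design objectives.

Their result makes approximate utility maximization sufficient for stability. There are two reasons to ask whether it is also necessary.

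- Many fairness objectives are not sums of utilities. Examples are Gini welfare and other ordered weighted averages [11], and tradeoffs between a fairness index and total throughput [12]. A designer needs to know whether they can be used safely.
- Existing justifications of α-fairness assume an additive structure or a substitute for it. Welfare economics postulates separability [13], [14], the axioms of [12] include a partition rule, and the characterization in [15] starts from a sum of utilities. They do not say what goes wrong in a network when that structure is absent.

We show that what goes wrong is stability. We work with anonymous, concave, scale-invariant criteria that strictly favor equalizing transfers, as defined in Section II. Theorem 1 states that every such criterion, other than the α-fair ones, destabilizes some underloaded wireline network. Tie-breaking, memory, knowledge of the traffic, and small optimization gaps cannot repair this. Together with the known positive direction, this characterizes the criteria in the class that are stable on all networks.

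The closest earlier result we know is Walton's theorem that insensitive, maximally stable allocations converge to proportional fairness [16]. It relies on the product-form structure implied by insensitivity, which is not available here. Instability is also known for particular rules, such as throughput maximization and priorities [4] and other Pareto-efficient controls [17]. Instability through growing oscillations goes back to work such as [18]. In contrast, we must build an unstable network for an arbitrary objective. In switched networks, some nonseparable weight functions are throughput-optimal [19], [20]. There the scheduler sees backlogs in units of work, whereas here the objective depends on numbers of flows and not on their mean sizes. Our construction exploits this difference.

Section II defines the criteria and their gaps. Section III states the stability results. Section IV shows that the lost capacity can be either a small fraction or almost all of the rate region, and that underoptimizing a criterion can improve the long-run value of that same criterion. The proofs are in the Appendix.

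We write $|x|$ for the $\ell_1$ norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $e_i$ for a unit vector. Vector inequalities and products such as $\mu\phi$ are componentwise.

## II. FAIRNESS CRITERIA AND GAP

A network carries $N$ classes of flows. At state $x$ there are $x_i$ flows of class $i$. They share a total rate $\phi_i$ equally, so each receives $r_i=\phi_i/x_i$. The allocation $\phi$ lies in a rate region $\mathcal R\subset\mathbb R_+^N$ that is convex, compact, coordinate-convex, and has nonempty interior. The network is *wireline* if $\mathcal R=\{\phi\ge0:R\phi\le c\}$ for a 0–1 routing matrix $R$ and positive link capacities $c$.

A *criterion* $W$ assigns a nonnegative number to each finitely supported probability distribution on $[0,\infty)$. For a real vector $x\ge0$, $x\ne0$, let $W(x,\phi)$ be its value at the distribution with mass $x_i/|x|$ at $r_i$ for each nonempty class. We require the following for every $N$ and all $x>0$.

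a) $W(x,\phi)$ is jointly continuous on $\{x>0,\ \phi\ge0\}$ and concave in $\phi$.

b) It is strictly increasing in each $\phi_i$ on $\{\phi>0\}$.

c) $W(x,t\phi)=tW(x,\phi)$ for $t>0$, and $W(x,x)=1$.

d) If $\phi>0$ and $r_i<r_j$, then moving a positive amount of rate from class $j$ to class $i$, while keeping $r_i\le r_j$, strictly increases $W$.

Assumption c) expresses independence of the unit of rate and measures $W$ as an equivalent common rate. Assumption d) is the strict Pigou–Dalton principle. Since $W$ sees only the distribution of rates, there are no class weights.

The α-fair criteria, $0<\alpha<\infty$, are the power means

$$M_\alpha(x,\phi)=\Big(\sum_{i:x_i>0}\frac{x_i}{|x|}\,r_i^{1-\alpha}\Big)^{1/(1-\alpha)},\tag{1}$$

with $M_1$ the geometric mean. Maximizing $M_\alpha$ is the same as maximizing the total α-fair utility. The mean rate $M_0$ and the minimum rate are limiting cases that violate d). Other criteria satisfying a)–d) are

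$$M_0^{\omega}M_\alpha^{1-\omega},\qquad \omega M_0+(1-\omega)M_\alpha,\qquad G=\sum_{i,j}\frac{x_ix_j}{|x|^2}\min(r_i,r_j),\tag{2}$$

where $0<\omega<1$. The first is a fairness–efficiency tradeoff of the kind studied in [12]. The last is Gini welfare, the mean rate times one minus the Gini index.

Let $W^*(x)=\max_{\phi\in\mathcal R}W(x,\phi)$. The *gap* of $\phi$ at $x$ is

$$1-W(x,\phi)/W^*(x).\tag{3}$$

It is unchanged when $x$ is multiplied by a positive constant. For $W=M_\alpha$ with $\alpha\ne1$, it tends to zero exactly when the relative utility gap of [10] does. For $\alpha=1$, it tends to zero exactly when the loss in total logarithmic utility is $o(|x|)$.

## III. SEPARABILITY AND STABILITY

Flows of class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and have exponential sizes of mean $1/\mu_i$, all independently. Put $\rho_i=\lambda_i/\mu_i$. A *policy* is a predictable process $\phi(t)\in\mathcal R$. Under it, a nonempty class $i$ loses a flow at rate $\mu_i\phi_i(t)$.

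As in [10], the observed state is $\hat x_i(t)=x_i(t-\tau_i(t))$, where the delays are bounded by a constant $\Omega$ and $x(t)=x(0)$ for $t<0$. A policy is *η-optimal for $W$* if there is a constant $n_0\geq1$ such that the gap of $\phi(t)$ at $\hat x(t)$ is at most $\eta$ for almost every $t$ with $|\hat x(t)|\ge n_0$. It has a *vanishing gap* if it is η-optimal for every $\eta>0$. Exact maximization is a special case.

The network is *stable* if

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E f(|x(t)|)\,dt<\infty\tag{4}$$

for some nonnegative, nondecreasing, unbounded function $f$.

### A. Sufficiency of α-Fairness

*Proposition 1:* Let $0<\alpha<\infty$ and $0\le\eta<1$. If $\rho\in(1-\eta)\operatorname{int}\mathcal R$, then every η-optimal policy for $M_\alpha$ is stable.

This is essentially the α-fair case of [10, Theorems 1 and 2], restated for the gap (3). We include a short proof that also covers $\alpha=1$.

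### B. Necessity of α-Fairness

*Theorem 1:* Let $W$ satisfy a)–d), and suppose that $W\ne M_\alpha$ for all $\alpha\in(0,\infty)$. Then there exist a wireline network, traffic parameters, and $\eta_0>0$ with the following properties.

1. Every link is strictly underloaded, and the mean file sizes take at most two values.
2. Under every $\eta_0$-optimal policy for $W$, with any bounded delay and any initial state, $|x(t)|\to\infty$ almost surely. With positive probability, the population of every class grows linearly in $t$.

Since exact maximizers always exist, Proposition 1 and Theorem 1 give a characterization.

*Corollary 1:* For a criterion satisfying a)–d), the following are equivalent.

1. $W$ is α-fair for some $\alpha\in(0,\infty)$.
2. For every rate region and all traffic with $\rho\in\operatorname{int}\mathcal R$, every policy with a vanishing gap for $W$ is stable.
3. For every strictly underloaded wireline network, some policy with a vanishing gap for $W$ is stable.

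The mechanism behind Theorem 1 resembles a money pump. If $W$ is not α-fair, then the rate at which it is willing to exchange bandwidth between two classes depends on the populations of the other classes. We give those other classes very small files, so that their populations can be moved at almost no cost in capacity. The optimizer then trades between the two classes at one exchange rate and trades back at another. It regards each trade as a gain and gives up some capacity to make it. Over a cycle the trades cancel, but the capacity is lost.

Two obstacles must be overcome. First, the optimizer has to drive this cycle itself, although it only maximizes a fixed concave function over a fixed convex set. We use d) to make pairs of classes act as comparators, and encode an oscillator in the vertices of the rate region. Second, the exchange rate may behave irregularly between the two states at which it is known. The oscillator is designed to tolerate arbitrary readings during these transitions.

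*Remark 1:* Because it allows a gap, Theorem 1 is not limited to algorithms designed to maximize $W$. Suppose an allocation rule has, on all wireline networks, a vanishing gap for some criterion satisfying a)–d). If the rule is stable on all underloaded networks, that criterion is α-fair. For such rules, a vanishing α-fair utility gap is thus necessary as well as sufficient.

### C. Examples

For the first two criteria in (2), $\partial W/\partial\phi_i=A+Br_i^{-\alpha}$ with $A,B>0$ independent of $i$. This cannot be proportional to a single power of $r_i$ at three distinct rates. Theorem 1 therefore applies for every $\omega\in(0,1)$. An arbitrarily small weight on throughput is enough to lose stability in some network.

For Gini welfare and distinct rates, $\partial G/\partial\phi_i$ is proportional to $x_i/2+\sum_{j:r_j>r_i}x_j$. Take $\phi=(1,2,12)$. The ratio of the first two derivatives is $5/3$ at $x=(1,1,1)$ and $9/7$ at $x=(1,1,3)$. The proof turns this discrepancy into an unstable system with eight classes and a polyhedral rate region, and then into a larger wireline network.

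## IV. COST OF OPTIMALITY AND BENEFIT OF A GAP

### A. Size of the Loss

No fixed fraction of capacity is lost by all the criteria in Theorem 1. For example, $W=(1-\omega)M_1+\omega M_2$ is not α-fair, but $(1-\omega)M_1\le W\le M_1$. Its maximizers are ω-optimal for $M_1$, so they are stable on $(1-\omega)\operatorname{int}\mathcal R$ by Proposition 1. For other criteria, almost everything can be lost.

*Proposition 2:* Let $W=\omega M_0+(1-\omega)M_\alpha$, with $0<\omega<1$ and $\alpha>0$. For every $\varrho\in(0,1/4]$, there is a wireline network with unit capacities and load $2\varrho$ on each link in which exact, undelayed maximization of $W$ is unstable from the empty state.

The proof adapts the linear-network example of [4].

### B. Benefit of Underoptimization

A utility gap can buy improvements in other metrics [10]. For a criterion that is not α-fair, a gap can improve the criterion itself. Set $W=0$ when the network is empty.

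*Corollary 2:* In the setting and network of Theorem 1, $W(x(t),\phi(t))\to0$ almost surely under every $\eta_0$-optimal policy for $W$. Under exact, undelayed proportional fairness, the long-run average of the same quantity is strictly positive.

## V. CONCLUDING REMARKS

Among criteria satisfying a)–d), stability on all networks is equivalent to α-fairness. The choice of objective therefore matters more for stability than the accuracy with which it is optimized: an α-fair objective tolerates small errors, and no other objective in the class is safe even when solved exactly.

Several questions remain. The networks of Theorem 1 depend on $W$ and can be very large, and the proof gives no useful estimate of the capacity lost. In particular, we do not know the worst-case loss for Gini welfare. We have not treated class weights. Without scale invariance, other additive utilities are stable [5], and the general form of a converse is open.

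## APPENDIX: PROOFS

Appendix A collects basic facts and Appendix B proves Proposition 1. Appendix C proves Theorem 1 from Lemmas 2–5, which are proved in Appendixes D–G. Appendixes H and I prove the results of Section IV.

### A. A Useful Lemma

For $x,\phi>0$, let $\Gamma(x,\phi)$ be the set of supergradients of $W(x,\cdot)$ at $\phi$.

*Lemma 1:*

i) $\Gamma$ is nonempty, locally bounded, and has a closed graph. Each $w\in\Gamma(x,\phi)$ satisfies $w>0$ and $\langle w,\phi\rangle=W(x,\phi)$. For $t>0$, $\Gamma(x,t\phi)=\Gamma(x,\phi)=t\,\Gamma(tx,\phi)$.

ii) If $r_i<r_j$, then $w_i>w_j$ for all $w\in\Gamma(x,\phi)$.

iii) Split each class $i$ into pieces with populations $p_{il}x_i$ and allocations $p_{il}\phi_i$, where $p_{il}>0$ and $\sum_lp_{il}=1$. If $\tilde w$ is a supergradient at the split point, then $(\sum_lp_{il}\tilde w_{il})_i\in\Gamma(x,\phi)$.

iv) $\min_i r_i\le W(x,\phi)\le|\phi|/|x|$, also when some $\phi_i$ vanish.

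*Proof:* Part i) follows from a)–c), the supergradient inequality, and $W(tx,\phi)=W(x,\phi)/t$. For ii), d) gives, for small $t>0$,

$$t(w_i-w_j)\ge W(x,\phi+te_i-te_j)-W(x,\phi)>0.$$

Splitting does not change the distribution of rates, so iii) is the supergradient inequality restricted to split allocations. The lower bound in iv) follows from b) and c). For the upper bound, finitely many transfers as in d) make all rates equal to $|\phi|/|x|$. Both bounds extend to $\phi\ge0$ by continuity. ∎

### B. Proof of Proposition 1

Here $C$ denotes a constant that may change from line to line. Choose $\epsilon>0$ with $(1+\epsilon)\rho/(1-\eta)\in\mathcal R$. When $|\hat x|\ge n_0$, we have $M_\alpha(\hat x,\phi)\ge(1+\epsilon)M_\alpha(\hat x,\rho)$. By concavity and homogeneity, $M_\alpha(\hat x,\phi)\le\langle\nabla_\phi M_\alpha(\hat x,\rho),\phi\rangle$, with equality at $\phi=\rho$. This gradient is proportional to $((\hat x_i/\rho_i)^\alpha)_i$. Hence, at almost all times,

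$$\sum_i(\hat x_i/\rho_i)^\alpha\,[(1+\epsilon)\rho_i-\phi_i]\le C.\tag{5}$$

Following [4], let $F(x)=\sum_ix_i^{1+\alpha}/[(1+\alpha)\mu_i\rho_i^\alpha]$. Its drift is

$$\sum_i(x_i/\rho_i)^\alpha(\rho_i-\phi_i)+o(|x|^\alpha)+O(1).$$

Let $A(t)$ count the arrivals and departures in $[t-\Omega,t]$. It is dominated by a Poisson variable of fixed mean. For each $\epsilon'>0$, we have $|x_i^\alpha-\hat x_i^\alpha|\le\epsilon'x_i^\alpha+C_{\epsilon'}A^\alpha$. Taking $\epsilon'$ small and using (5), the drift is at most $-c|x|^\alpha+C(1+A^\alpha)$ for some $c>0$. Taking expectations and integrating gives (4) with $f(z)=z^\alpha$. ∎

### C. Proof of Theorem 1

We first locate a failure of separability. We then define an oscillator, encode it in a polyhedral rate region, and realize that region in a wireline network. Finally, we show that the stochastic system can follow the oscillator forever.

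**Find a reversal.** A *reversal* consists of vectors $\rho,x^+,x^->0$ and $u$ in $\mathbb R^{N_0}$, $N_0\ge3$, such that $u$ is supported on $\{1,2\}$, $x_i^+=x_i^-$ for $i=1,2$, and

$$\langle w,u\rangle<0\ \ \text{for all }w\in\Gamma(x^+,\rho),\qquad \langle w,u\rangle>0\ \ \text{for all }w\in\Gamma(x^-,\rho).\tag{6}$$

*Lemma 2:* If $W$ is not α-fair, it has a reversal with rational coordinates.

**Define an oscillator.** For $\zeta,\kappa\in(0,1/8]$, put

$$h=10^{-4}\kappa,\qquad\epsilon=10^{-4}\zeta\kappa h.$$

The oscillator has state $\xi=(L,Y,P,S)$. Here $L$ is the overall scale, $Y$ is the balance of trade between the two classes, $P$ is a timer, and $S/L$ moves the populations between $x^-$ and $x^+$. Write

$$Z_1=Y,\qquad Z_2=P+hL,\qquad Z_3=P-hL.$$

A *mode* is a tuple $q=(\sigma,a_1,a_2,a_3)\in\{-1,0,1\}\times\{-1,1\}^3$. Its velocity $\dot\xi(q)$ is

$$\dot L=\kappa(2|\sigma|-1),\quad \dot Y=\sigma,\quad \dot P=\kappa\sigma-a_1,\quad \dot S=\frac{a_2\dot Z_2-a_3\dot Z_3}{2h},\tag{7}$$

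where the $\dot Z_k$ are defined by linearity. A mode is *legal* at a state $\xi$ with $L>0$ if it obeys two rules.

- (R1) $a_k=\operatorname{sign}Z_k$ whenever $|Z_k|\ge\epsilon L$.
- (R2) $\sigma=1$ whenever $|S-L|\le\zeta L$, and $\sigma=-1$ whenever $|S+L|\le\zeta L$.

A *run* is a Lipschitz path with $L>0$ that starts at $\xi^0=(1,\frac12,\frac12,1)$ and whose derivative is almost everywhere a convex combination of velocities of legal modes.

*Lemma 3:* Along every run,

$$L(t)\ge1+\kappa t/2,\qquad |Y|+|P|\le\tfrac54L,\qquad |S|\le(1+\zeta)L.$$

Thus a run stays in the interior of

$$\mathcal W=\{\xi:\ L>0,\ |Y|+|P|\le2L,\ |S|\le(1+2\zeta)L\}.$$

**Encode the oscillator.** Take a rational reversal and split class 1 into six equal classes, dividing its entries of $x^\pm$, $\rho$, and $u$ equally. By Lemma 1-iii), (6) still holds. Number these classes $1,\dots,6$, give the old class 2 the number 7, and let $N=N_0+5$. Put

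$$x^\circ=\tfrac12(x^++x^-),\qquad v=\tfrac12(x^+-x^-),\qquad f_k=e_{2k-1}-e_{2k}\quad(k=1,2,3).$$

Then $u$ is supported on $i\le7$ and $v$ on $i>7$. The vectors $x^\circ,v,u,\rho$ are orthogonal to every $f_k$. For positive constants $\theta_0,\theta_1$, and $\theta_2=\theta_3$, define

$$\Xi(\xi)=Lx^\circ+Sv+\theta_0Yu+\sum_{k=1}^3\theta_kZ_kf_k,$$

$$V(q)=\Xi(\dot\xi(q))-d_0\sum_{k=1}^3\theta_ka_kf_k,\qquad d_0=\kappa\epsilon/8.\tag{8}$$

Let the mean file size $1/\mu_i$ be $\delta$ for $i\le7$ and $\delta\nu$ for $i>7$, and set $\lambda=\mu\rho$. Define allocations $\phi(q)$ by

$$\lambda-\mu\phi(q)=V(q).\tag{9}$$

Let $\mathcal P$ be their convex hull, and let

$$\mathcal R=\{\phi\ge0:\ \phi\le\psi\text{ for some }\psi\in\mathcal P\}.$$

We say that $x$ *represents* $\xi\in\mathcal W$ *with error* $\gamma$ if

$$\Big|x-\Xi(\xi)-\sum_k\theta_kb_kf_k\Big|\le\gamma L\quad\text{for some }b_k\text{ with }|b_k|\le\epsilon L/2.\tag{10}$$

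*Lemma 4:* Positive rational $\zeta,\kappa,\theta_0,\theta_1,\theta_2,\nu,\delta,\gamma$ can be chosen so that the following hold.

i) All points of $\mathcal P$ are positive, and $\rho\in\operatorname{int}\mathcal R$.

ii) The set $K$ of vectors that represent some $\xi\in\mathcal W$ with $L=1$ and error $2\gamma$ is a compact subset of $(0,\infty)^N$.

iii) If $x$ represents $\xi\in\mathcal W$ with error $2\gamma$, $\psi\in\mathcal P$, and $w\in\Gamma(x,\psi)$, then every mode maximizing $\langle w,\phi(q)\rangle$ is legal at $\xi$.

Put $\beta=\gamma/\max_{x\in K}|x|$. For $x>0$, let $Q(x)$ be the set of modes that maximize $\langle w,\phi(q)\rangle$ for some $w\in\Gamma(x',\psi)$, where $\psi\in\mathcal P$, $x'>0$, and $|x'-x|\le\beta|x|$. This set is unchanged by scaling $x$. Lemma 4 gives

$$x\text{ represents }\xi\in\mathcal W\text{ with error }\gamma\ \Longrightarrow\ \text{all modes in }Q(x)\text{ are legal at }\xi.\tag{11}$$

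**Pass to a wireline network.** The set $\mathcal P-\mathbb R_+^N$ is a rational polyhedron with nonnegative normals. Therefore

$$\mathcal R=\Big\{\phi\ge0:\ \sum_ik_{ji}\phi_i\le c_j\text{ for all }j\Big\}$$

for finitely many nonzero vectors of nonnegative integers $(k_{ji})_i$. Fix an integer $m\ge\max k_{ji}$. Replace class $i$ by $m$ copies $(i,l)$, each with arrival rate $\lambda_i/m$ and mean file size $1/\mu_i$. For each $j$, and each way of selecting $k_{ji}$ copies of every class $i$, create a link of capacity $c_j/m$ used by exactly the selected copies. Its load is $\sum_ik_{ji}\rho_i/m<c_j/m$. This proves part 1 of the theorem.

Call the new region $\tilde{\mathcal R}$. For $z\in\mathbb R^{Nm}$ and $x\in\mathbb R^N$, write

$$(\Sigma z)_i=\sum_lz_{il},\qquad x^\uparrow_{il}=x_i/m,\qquad \operatorname{sp}(z)=\max_{i,l,l'}|z_{il}-z_{il'}|.$$

*Lemma 5:* There are $s,\eta_0>0$ with the following properties. The set $\tilde K=\{z:\Sigma z\in K,\ \operatorname{sp}(z)\le s\}$ is a compact set of positive vectors. If $z\in\tilde K$ and $\phi\in\tilde{\mathcal R}$ has gap at most $\eta_0$ at $z$, then

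i) $\lambda-\mu\Sigma\phi$ is within $\kappa\gamma/8$ of $\operatorname{conv}\{V(q):q\in Q(\Sigma z)\}$;

ii) $\mu_i(\phi_{il'}-\phi_{il})\le\kappa s/16$ whenever $z_{il}-z_{il'}\ge s/32$.

**Prove instability.** Fix an $\eta_0$-optimal policy on the wireline network. The vector $z^0=\Xi(\xi^0)^\uparrow$ is positive and rational. Suppose first that the state equals $nz^0$ throughout $[-\Omega,0]$, where $n$ is large and $nz^0$ is integral. Define

$$z(t)=x(nt)/n,\qquad \hat z(t)=\hat x(nt)/n,\qquad \ell(t)=1+\kappa t/2,$$

$$X_{il}(t)=z^0_{il}+\int_0^t\Big(\frac{\lambda_i}{m}-\mu_i\phi_{il}(nt')\mathbf 1_{\{z_{il}(t')>0\}}\Big)dt'.$$

Each coordinate of $z-X$ is a martingale with variance at most $Ct/n$, where $C$ depends only on the network and its traffic. Apply Doob's inequality on $[0,2^j]$ and sum over $j\ge0$. For every $a>0$, this gives

$$\mathbb P\Big(\sup_{t\ge0}\frac{|z_{il}(t)-X_{il}(t)|}{1+t}>a\Big)\le\frac{C'}{a^2n}.$$

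The path $X$ is uniformly Lipschitz, and the scaled delay is at most $\Omega/n$. Hence, for all large $n$, the following event has probability at least $1/2$:

$$\max\{|z(t)-X(t)|,\ |\hat z(t)-X(t)|\}\le\min\{\gamma/4,\ s/16\}\,\ell(t)\quad\text{for all }t\ge0.\tag{12}$$

We now argue pathwise on this event. When $\hat z(t)>0$, let $\pi_t$ be a probability vector on $Q(\Sigma\hat z(t))$ for which $\sum_q\pi_t(q)V(q)$ is closest to $\lambda-\mu\Sigma\phi(nt)$. Break ties by least Euclidean norm. At other times, use a fixed probability vector. This choice is measurable, since $\hat z$ takes countably many values. Set

$$\xi(t)=\xi^0+\int_0^t\sum_q\pi_{t'}(q)\dot\xi(q)\,dt',\qquad b_k(t)=-d_0\int_0^t\sum_q\pi_{t'}(q)a_k\,dt',$$

$$H(t)=\Sigma X(t)-\Xi(\xi(t))-\sum_k\theta_kb_k(t)f_k.$$

Then $H(0)=0$ and $H'=\Sigma X'-\sum_q\pi_t(q)V(q)$. At all times, $L\le2\ell$ and $|b_k|\le\epsilon\ell/4$.

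Let $T$ be the supremum of the times up to which

$$\xi\in\mathcal W,\qquad L\ge\ell/2,\qquad |H|\le\gamma\ell/4,\qquad \operatorname{sp}(X)\le s\ell/4.\tag{13}$$

Suppose $T<\infty$. On $[0,T]$, (12) and (13) show that $\Sigma z$ and $\Sigma\hat z$ represent $\xi$ with error $\gamma$, and that $z/L$ and $\hat z/L$ lie in $\tilde K$. In particular, no class is empty, and $|\hat x|\ge n_0$ if $n$ is large. Lemma 5 thus applies to $\hat z/L$ at almost every time in $[0,T]$. We draw three conclusions.

- By (11), $\xi$ is a run. By Lemma 3, $\xi(T)$ is interior to $\mathcal W$ and $L(T)\ge\ell(T)$.
- By Lemma 5-i), $|H(T)|\le\kappa\gamma T/8<\gamma\ell(T)/4$.
- Let $\Delta=X_{il}-X_{il'}$, so that $\Delta(0)=0$. Whenever $\Delta\ge s\ell/8$, (12) gives $\hat z_{il}-\hat z_{il'}\ge s\ell/16\ge sL/32$. Lemma 5-ii) then gives $\Delta'\le\kappa s/16=(s\ell/8)'$. Hence $\operatorname{sp}(X)\le s\ell/8$ on $[0,T]$.

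All conditions in (13) hold strictly at $T$, which contradicts its definition. So $T=\infty$. On the event (12), $z(t)/L(t)\in\tilde K$ and $L(t)\ge1+\kappa t/2$ for all $t$. Thus the event

$$\mathcal G=\Big\{\liminf_{t\to\infty}x_{il}(t)/t>0\text{ for all }i,l\Big\}$$

has probability at least $1/2$.

Now consider an arbitrary time $t$ and history $\mathcal F_t$. Generate departures by thinning Poisson clocks of fixed rates. Choose $n$ as above and large enough that $nz^0\ge x(t)$. With a positive probability that depends only on $x(t)$, exactly the missing flows arrive in $[t,t+1]$, no flow arrives in the following $\Omega$ time units, and no departure clock rings in either period. The preceding argument then applies, and its estimates do not depend on the earlier history. Therefore

$$\mathbb P(\mathcal G\mid\mathcal F_t)\ge p(x(t))$$

for a strictly positive function $p$. In particular, $\mathbb P(\mathcal G)>0$. By Lévy's zero–one law, $p(x(t))\to0$ almost surely outside $\mathcal G$, so $x(t)$ eventually leaves every finite set. The same is true on $\mathcal G$. Hence $|x(t)|\to\infty$ almost surely, and (4) fails by Fatou's lemma. ∎

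The same argument without copies proves instability for the polyhedral region $\mathcal R$ itself, which has $N_0+5$ classes.

### D. Proof of Lemma 2

By Lemma 1-i), condition (6) survives small perturbations, so any reversal can be made rational. Assume there is no reversal. We show that $W=M_\alpha$ for some $\alpha>0$. The first step is a nonsmooth form of the classical link between marginal rates of substitution and separability [13], [21].

**Fix the allocation.** Let $N\ge3$. A concave function is differentiable almost everywhere [22, Theorem 25.5]. By Fubini's theorem, almost every $\phi>0$ is *good*, meaning that $\Gamma(x,\phi)$ is a singleton $\{w(x)\}$ for almost every $x$.

Fix a good $\phi$. Where $w(x)$ is defined, the ratio $w_i(x)/w_j(x)$ depends only on $x_i/x_j$. Indeed, suppose two states have the same $x_i/x_j$ but different ratios. Rescale one state so that the two agree in coordinates $i$ and $j$. For a number $a$ strictly between the two ratios, $u=e_i-ae_j$ gives a reversal after relabeling.

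With $t_i=\log(x_i/\phi_i)$, we can therefore write $\log(w_i/w_j)=g_{ij}(t_i-t_j)$ almost everywhere. The functions $g_{ij}$ are measurable, and locally essentially bounded by Lemma 1-i). For distinct $i,j,k$,

$$g_{ij}(a)+g_{jk}(b)=g_{ik}(a+b)\quad\text{for almost all }(a,b).$$

Applying $\partial_a\partial_b$ in the sense of distributions gives $g_{ik}''=0$. So all these functions are affine, and the equation forces a common slope $\alpha(\phi)$. By Lemma 1-ii), $g_{ij}(a)$ has the sign of $a$. The intercepts therefore vanish and $\alpha(\phi)>0$. Taking limits with Lemma 1-i), we obtain, for every $x>0$,

$$\Gamma(x,\phi)\text{ contains a positive multiple of }\big((x_i/\phi_i)^{\alpha(\phi)}\big)_i.\tag{14}$$

Goodness and $\alpha(\phi)$ are both unchanged by scaling $\phi$.

**Compare allocations.** Let $N,N'\ge3$. Regard a positive $N\times N'$ matrix $\Phi$ as an allocation to $NN'$ classes, and let $\phi$ and $\phi'$ be its row and column sums. For almost every $\Phi$, all three allocations are good.

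Choose $x$ not proportional to $\phi$ such that $\Gamma(x,\phi)$ is a singleton. Apply (14) to $\Phi$ at the state with entries $x_i\Phi_{il}/\phi_i$. By Lemma 1-iii), $\Gamma(x,\phi)$ contains a positive multiple of $((x_i/\phi_i)^{\alpha(\Phi)})_i$. Hence $\alpha(\phi)=\alpha(\Phi)$. In the same way, $\alpha(\phi')=\alpha(\Phi)$.

The linear map $\Phi\mapsto(\phi,\phi')$ sends the open set of positive matrices onto $\{\phi,\phi'>0:|\phi|=|\phi'|\}$. By Fubini's theorem, the image of a subset of full measure has full measure there. Using scale invariance, $\alpha(\phi)=\alpha(\phi')$ for almost every pair of positive vectors. Thus $\alpha(\cdot)$ is almost everywhere equal to one constant $\alpha>0$, the same for all $N\ge3$. By Lemma 1-i), (14) holds with this constant for all $x,\phi>0$.

**Identify the criterion.** Combining (14) with $\langle w,\phi\rangle=W$ gives $\nabla_\phi\log W=\nabla_\phi\log M_\alpha$ wherever $W(x,\cdot)$ is differentiable. Both logarithms are locally Lipschitz on $\{\phi>0\}$ and vanish at $\phi=x$, so they are equal. Continuity covers zero rates, and splitting covers $N<3$. ∎

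### E. Proof of Lemma 3

Let $S^\circ=(|Z_2|-|Z_3|)/(2h)$. Then $|S^\circ|\le L$, and $S^\circ=L\operatorname{sign}P$ when $|P|\ge hL$. The quantities

$$D_1=|Y|+|P|-L,\qquad D_2=S-S^\circ$$

vanish at time zero. Suppose that on $[0,t]$

$$|D_1|\le L/4,\qquad|D_2|\le\zeta L.\tag{15}$$

We show that both inequalities are strict at $t$ and that $L(t)\ge1+3\kappa t/4$. The lemma then follows by continuity.

By (15) and (R2), every legal mode has $\sigma=\operatorname{sign}P$ when $|P|\ge hL$. Put $y=Y/L$ and $p=P/L$, and change time by $d\tau=dt/L$. Then $3/4\le|y|+|p|\le5/4$, and

$$dy/d\tau=Y'-L'y,\qquad dp/d\tau=P'-L'p.$$

Both derivatives are at most 2 in absolute value. We also have two lower bounds.

- If $|y|\le1/4$, then $|p|\ge1/2$ and $\sigma=\operatorname{sign}p$. Hence $(\operatorname{sign}p)\,dy/d\tau\ge1/2$.
- If $|p|\le1/4$, then $|y|\ge1/2$ and $a_1=\operatorname{sign}y$. Hence $-(\operatorname{sign}y)\,dp/d\tau\ge1/2$.

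Let $\chi$ be any of $y$, $p$, $p+h$, $p-h$, and consider a maximal subinterval on which $|\chi|\le1/8$. There $\chi$ is monotone, with $\tau$-speed between $1/2$ and 2. The subinterval begins at $|\chi|=1/8$, because $|\chi(0)|>1/8$. Its $\tau$-length is at most $1/2$, so $L$ varies on it by a factor of at most $e^{\kappa/2}<2$.

For $0<b\le1/16$, the part of this subinterval where $|\chi|\le b$ has $\tau$-length at most $4b$. If that part is nonempty, the whole subinterval has $\tau$-length at least $1/32$. Returning to the original time and summing over subintervals gives

$$\operatorname{Leb}\{t'\le t:|\chi(t')|\le b\}\le256\,bt.\tag{16}$$

We apply (16) three times. First, $L'=\kappa$ outside $\{|p|\le h\}$, and $L'\ge-\kappa$ always. Thus

$$L(t)\ge1+\kappa t-512\kappa ht\ge1+3\kappa t/4.$$

Second, outside $\{|p|\le h\}\cup\{|y|\le\epsilon\}$ we have $\sigma=\operatorname{sign}P$ and $a_1=\operatorname{sign}Y$, so

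$$D_1'=a_1\sigma+\sigma(\kappa\sigma-a_1)-\kappa=0.$$

Elsewhere $|D_1'|\le3$. Since $\epsilon\le h$,

$$|D_1(t)|\le1536\,ht=0.1536\,\kappa t<L(t)/4.$$

Third, (7) and (R1) give $D_2'=0$ outside $\{|p+h|\le\epsilon\}\cup\{|p-h|\le\epsilon\}$. Elsewhere $|D_2'|\le4/h$. Hence

$$|D_2(t)|\le2048\,\epsilon t/h=0.2048\,\zeta\kappa t<\zeta L(t).\qquad∎$$

### F. Proof of Lemma 4

By scaling, assume $L=1$. By (6) and Lemma 1-i), there are $r_0,c_0,B>0$ with the following properties.

- The closed $r_0$-neighborhood $K_0$ of the segment $[x^-,x^+]$ and the ball $\{|\psi-\rho|\le r_0\}$ consist of positive vectors.
- For $x\in K_0$ and $\psi$ in that ball, every $w\in\Gamma(x,\psi)$ has $|w|\le B$.
- If in addition $|x-x^\pm|\le r_0$, then $\mp\langle w,u\rangle\ge c_0$.

**Choose the constants.** First choose $\zeta\le1/8$ and $\theta_0$, and then $\kappa\le1/8$, so that

$$2\zeta|v|+2\theta_0|u|\le r_0/2,\qquad 2\kappa B|x^\circ|\le\theta_0c_0/4.$$

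This fixes $h$, $\epsilon$, and $d_0$. Next choose $\theta_1<\min_ix_i^\circ$ with

$$20\theta_1\le r_0/2,\qquad12B\theta_1\le\theta_0c_0/4.$$

Since $\rho_{2k-1}=\rho_{2k}$, Lemma 1-ii) shows that $\langle w,f_k\rangle$ has the sign of $\langle x,f_k\rangle$ whenever the latter is nonzero and $w\in\Gamma(x,\rho)$. By compactness and Lemma 1-i), for each $\theta>0$ there are $c(\theta)>0$ and $r(\theta)\in(0,r_0]$ such that

$$\operatorname{sign}(\langle x,f_k\rangle)\,\langle w,f_k\rangle\ge c(\theta)\tag{17}$$

whenever $x\in K_0$, $|\langle x,f_k\rangle|\ge\theta\epsilon/2$, $|\psi-\rho|\le r(\theta)$, and $w\in\Gamma(x,\psi)$.

Choose $\theta_2\le\theta_1$ with $8B\theta_2\le\theta_1d_0c(\theta_1)$, and put $\gamma=\theta_2\epsilon/4$. Choose $\nu\le1$ with

$$4\nu B|v|/h<\min\{\theta_0c_0/4,\ \theta_1d_0c(\theta_1),\ \theta_2d_0c(\theta_2)\}.\tag{18}$$

Finally, choose $\delta$ so small that $\mathcal P$ lies within $\min\{r(\theta_1),r(\theta_2)\}$ of $\rho$. All the chosen constants can be taken rational.

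**Prove i) and ii).** The points of $\mathcal P$ are positive by the choice of $\delta$. The average of $V(q)$ over the eight modes with $\sigma=0$ is

$$-\kappa\big(x^\circ+h\theta_2(f_2-f_3)\big)<0.$$

By (9), the corresponding average of $\phi(q)$ strictly exceeds $\rho$. This proves i).

If $x$ represents $\xi\in\mathcal W$ with error $2\gamma$, then $|Z_k+b_k|\le3$, and so

$$|x-x^\circ-Sv|\le2\theta_0|u|+20\theta_1.$$

It follows that $x\in K_0$, and that $|x-x^\pm|\le r_0$ when $|S\mp1|\le\zeta$. The set $K$ is a continuous image of a compact set, so ii) holds.

**Prove iii).** By (10), $\langle x,f_k\rangle$ is within $2\gamma$ of $2\theta_k(Z_k+b_k)$. If $|Z_k|\ge\epsilon$, it therefore has the sign of $Z_k$ and magnitude at least $\theta_k\epsilon/2$. Then (17) gives $(\operatorname{sign}Z_k)\langle w,f_k\rangle\ge c(\theta_k)$.

Let $D$ be the diagonal matrix with entries 1 for $i\le7$ and $\nu$ for $i>7$. Since $\phi(q)=\rho-\delta DV(q)$, maximizing $\langle w,\phi(q)\rangle$ means minimizing

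$$J(q)=\theta_0\sigma\langle w,u\rangle+\dot L\langle w,Dx^\circ\rangle+\sum_k\theta_k(\dot Z_k-d_0a_k)\langle w,f_k\rangle+\nu\dot S\langle w,v\rangle.$$

In every mode, $|\dot L|\le\kappa$, $|\dot Z_k-d_0a_k|\le2$, and $|\dot S|\le2/h$. We show that an illegal mode can be strictly improved.

- Suppose (R2) fails, and correct $\sigma$. The first term falls by at least $\theta_0c_0$. The second term, the whole sum, and the last term each change by at most $\theta_0c_0/4$.
- Suppose (R1) fails for $k=1$, and flip $a_1$. This leaves $\sigma$, $\dot L$, and $\dot Z_1$ unchanged. The first summand falls by at least $2\theta_1d_0c(\theta_1)$. The other two summands together change by at most $8B\theta_2\le\theta_1d_0c(\theta_1)$. By (18), the last term changes by less than $\theta_1d_0c(\theta_1)$.
- Suppose (R1) fails for $k=2$ or $3$, and flip $a_k$. The $k$th summand falls by at least $2\theta_2d_0c(\theta_2)$. The only other change is in the last term, and it is smaller by (18).

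In each case $J$ decreases, so every minimizer is legal. ∎

### G. Proof of Lemma 5

The region $\tilde{\mathcal R}$ is convex and invariant under permutations of the copies of each class. Also, $\psi^\uparrow\in\tilde{\mathcal R}$ if and only if $\psi\in\mathcal R$, and $W(x^\uparrow,\psi^\uparrow)=W(x,\psi)$.

First let $x\in K$, and let $\phi$ be an exact maximizer at $x^\uparrow$. Put $\psi=\Sigma\phi$. Averaging over permutations and using concavity shows that $\psi^\uparrow$ is also a maximizer. Hence $\psi$ maximizes $W(x,\cdot)$ over $\mathcal R$. Every point of $\mathcal R\setminus\mathcal P$ is dominated by a different, positive point of $\mathcal P$, so a) and b) give $\psi\in\mathcal P$.

By the optimality condition for concave maximization [22, Theorem 27.4], $\psi$ maximizes $\langle w,\cdot\rangle$ over $\mathcal P$ for some $w\in\Gamma(x,\psi)$. So $\psi$ is a convex combination of points $\phi(q)$ that maximize $\langle w,\cdot\rangle$. These modes belong to $Q(x')$ for all $x'$ sufficiently close to $x$.

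Moreover, $\phi=\psi^\uparrow$. Otherwise the midpoint of these two allocations would be a positive maximizer that gives different rates to two copies of one class. Averaging those two coordinates would be feasible and would increase $W$ by d).

Now consider any sequence $(z^j,\phi^j)$ with $\Sigma z^j\in K$, $\operatorname{sp}(z^j)\to0$, and gaps tending to zero. By compactness and continuity of $W$, a subsequence converges to a pair $(x^\uparrow,\psi^\uparrow)$ of the kind just described. Together with (9), this shows that there are $s,\eta_1>0$ such that, when the spread is at most $s$ and the gap is at most $\eta_1$, statement i) holds and all coordinates of $z$ and $\phi$ exceed a fixed positive constant. In particular, $\tilde K$ is a compact set of positive vectors.

Keep $s$ fixed. If ii) failed for arbitrarily small gaps, a limit would give a positive exact maximizer $\phi$ at some $z\in\tilde K$ with $z_{il}>z_{il'}$ and $\phi_{il}<\phi_{il'}$. Replacing these two allocations by their average is feasible. It moves rate to the copy with the lower per-flow rate, and that copy still has the lower rate afterward. By d), $W$ increases, which is a contradiction. So ii) holds for some $\eta_0\in(0,\eta_1]$. ∎

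### H. Proof of Proposition 2

Take $J$ unit-capacity links. Class 0 uses all of them, and class $i\ge1$ uses only link $i$. Every class has $\lambda_i=\varrho$ and $\mu_i=1$. Choose $J$ so that

$$p:=\mathbb P\big(\mathrm{Bin}(J,\varrho)<2/\omega\big)\le\varrho/4.$$

Suppose $x_0>0$ and $k$ of the short classes are nonempty. An optimal allocation gives each of them $1-\phi_0$. With $a=\min(\alpha,1/2)$,

$$|x|M_\alpha\le|x|M_a=\Big(\sum_i(x_i/|x|)^a\phi_i^{1-a}\Big)^{1/(1-a)}\le\phi_0+o(1),$$

uniformly as $x_0/|x|\to1$. Comparison with the allocation that gives nothing to class 0 yields

$$\omega k\le|x|W^*(x)\le\omega k-(\omega k-1)\phi_0+o(1).$$

So there is $b>0$ such that $\phi_0\le\varrho/4$ whenever $k\ge2/\omega$ and $\max_{i\ge1}x_i\le bx_0$.

Start from $(n,0,\dots,0)$, and generate departures by thinning independent unit-rate clocks. Each short class dominates the M/M/1 queue driven by its own arrivals and its unthinned clock. These $J$ queues are independent. Let $I(t)$ be the time in $[0,t]$ during which fewer than $2/\omega$ of them are busy. Then $I(t)/t\to p$ almost surely.

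Fix $\epsilon'>0$. For large $n$, with probability at least $1/2$, both $|I(t)-pt|$ and the absolute values of the martingale parts of all $x_i$ are at most $\epsilon'(n+t)$ for every $t$. Work on this event, up to and including the first time at which $\max_{i\ge1}x_i>bx_0$. Class 0 receives total service at most $\varrho t/4+I(t)$, so

$$x_0(t)\ge n+\varrho t/2-2\epsilon'(n+t).$$

For a nonempty short class, let $t'$ be the start of its current busy period. Then

$$x_i(t)\le1+\big[\varrho-(1-\varrho/4)(1-p)\big](t-t')+4\epsilon'(n+t)\le1+4\epsilon'(n+t).$$

For small $\epsilon'$ and large $n$, these bounds show that this first time never occurs. Hence $x_0$ grows linearly with probability at least $1/2$. The state $(n,0,\dots,0)$ is reachable from the empty state, so (4) fails. ∎

### I. Proof of Corollary 2

The first claim follows from Theorem 1 and Lemma 1-iv), because the rate region is bounded.

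Under proportional fairness, the optimality condition is $\sum_{i:x_i>0}x_i\psi_i/\phi_i\le|x|$ for all feasible $\psi$. Let $c_{\min}$ be the smallest link capacity. Taking $\psi=c_{\min}e_i$ gives $r_i\ge c_{\min}/|x|$ for each nonempty class. By Lemma 1-iv), $W\ge c_{\min}/|x|$ whenever $x\ne0$. The state is an irreducible Markov chain that satisfies (4) by Proposition 1, so it is positive recurrent. The long-run average of $W$ equals its stationary mean, which is positive. ∎
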